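\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The Least Memory of a Linear Time-Invariant Non-collocated Controller for a Magnetizable Piezoelectric Beam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A magnetizable piezoelectric beam with two free ends is actuated at one end and measured at the other. It carries two waves, with transit times $\tau_1<\tau_2$. The observer-based design of \"Ozer, Rasaq and Khalilullah runs a full copy of the beam, which amounts to delay lines of total length $2(\tau_1+\tau_2)$. We determine how far this length, the memory of the controller, can be reduced. Among causal linear time-invariant controllers, with finite-dimensional dynamics of any order allowed at no cost, the least stabilizing memory is exactly $\max\{\tau_1,\tau_2-2\tau_1\}$. This holds for all material constants and every length. With less memory, a positive density of closed-loop modes fails to decay. At the threshold, an explicit controller tuned to the exact transit times gives exponential stability. The threshold is smaller than what the slow wave would need alone, because the fast wave can store signals for the controller. The least memory for finite-time stopping is also found. The lower bound extends to any number of coupled waves, and it is shown to be sharp under an explicit inequality on their transit times.
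\end{abstract}

\section{Introduction}

When magnetic effects are retained, a piezoelectric beam supports an electromagnetic wave as well as an acoustic one. Static feedback can damp both if the sensors are placed at the actuators. If the sensors are at the opposite end, the standard remedy is an observer, which is a second PDE as large as the first.

Model reduction then becomes a central issue, and one would like to know how small a stabilizing controller can be. For wave equations, the natural counterpart of controller order is the total length of signal history that is stored. We compute its minimum.

\subsection{The PDE Model and Earlier Stabilization Results}

Let $w$ be the longitudinal displacement, $p$ the total charge, and $v=(w,p)^{\rm T}$. The model of \cite{MO}, with the boundary conditions of \cite{ORK}, is
\begin{equation}\label{pde}
M\ddot v=Av_{xx}\quad(0<x<L),\qquad Av_x(0,t)=0,\qquad Av_x(L,t)=U(t),
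\end{equation}
\[
M=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad
A=\begin{bmatrix}\alpha&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix},\qquad \alpha=\alpha_1+\gamma^2\beta,
\]
where all constants are positive. The measurements are $v(0,t)$ and $\dot v(0,t)$. We also consider \eqref{pde} with arbitrary symmetric positive-definite $n\times n$ matrices $M,A$. This covers several layers coupled only through $M$ and $A$. If $c_j^2$ are the eigenvalues of $M^{-1}A$, the transit times are $\tau_j=L/c_j$, ordered so that $\tau_1\le\dots\le\tau_n$. For the beam, $n=2$ and $\tau_1<\tau_2$.

A single collocated voltage controller gives exponential stability only for exceptional materials \cite{MO}, whereas two collocated controllers suffice \cite{Ramos}. \"Ozer, Rasaq and Khalilullah \cite{ORK} introduced a non-collocated observer for \eqref{pde}, analyzed it for $L<2$ by a Lyapunov function, and proposed to reduce it by finite differences. Full-copy observers are also used for scalar waves in \cite{GX,KGBS} and for abstract boundary control systems in \cite{FP}.

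For a single wave, delayed output feedback is an alternative \cite{AS}. The closest result known to us is in Bastin, Coron and Hayat \cite[Section 2]{BCH}. For a system equivalent to one wave with transit time $\tau$, they show that no static gain stabilizes, while one delay of length $\tau$ gives finite-time decay. Applied to each wave of the beam, this uses delays of total length $\tau_1+\tau_2$. In finite dimensions, additional inputs and outputs lower the order needed for generic pole placement \cite{RW}. We know of no earlier determination of the least stabilizing memory for two or more coupled waves.

\subsection{Controllers Under Consideration}

Choose a real matrix $\Phi$ with $\Phi^{\rm T}M\Phi=\diag(1/c_j)$ and $\Phi^{\rm T}A\Phi=\diag(c_j)$. Put
\[
v=2\Phi q,\qquad u=\Phi^{\rm T}U,\qquad Y(t)=q(0,t),\qquad y=\dot Y .
\]
By d'Alembert's formula, $q_j(x,t)=\frac12[Y_j(t+x/c_j)+Y_j(t-x/c_j)]$. Initial data in $(H^1)^n\times(L^2)^n$ correspond bijectively to $Y(0)$ and the functions $y_j\in L^2(-\tau_j,\tau_j)$. System \eqref{pde} and its energy become
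\begin{gather}
y_j(t+\tau_j)-y_j(t-\tau_j)=u_j(t),\qquad t>0,\label{diff}\\
E(t)=\frac12\int_0^L(M\dot v\cdot\dot v+Av_x\cdot v_x)\,dx=\sum_j\int_{t-\tau_j}^{t+\tau_j}y_j^2 .\label{energy}
\end{gather}
The squared norm of the beam state is equivalent to $E(t)+|Y(t)|^2$. We write
\[
z_j=e^{-s\tau_j},\qquad S_j=z_j^{-1}-z_j,\qquad Z=\diag(z_j),\qquad S=\diag(S_j).
\]

Let $\E[a,b]$ be the set of Laplace transforms of real distributions supported in $[a,b]$. For such a transform $f$, let $f(\partial)$ denote convolution with the distribution. If $f\ne0$, the \emph{hull} of $f$ is the smallest closed interval containing the support.

A \emph{controller} has scalar internal signals $\xi=(\xi_1,\dots,\xi_\ell)^{\rm T}$ and stores the last $h_i\ge0$ time units of $\xi_i$:
\begin{equation}\label{ctrl}
P(\partial)\xi=Q(\partial)Y,\qquad u=-K(\partial)\xi-W(\partial)Y .
\end{equation}
Here $Q,W$ are real polynomial matrices, $P$ is square, and the $i$th columns of $P$ and $K$ have entries in $\E[0,h_i]$. Causality is the requirement that $\det P\neq0$ and that its hull start at $0$. This is a convolution description of the kind studied in \cite{Yam}. The \emph{memory} is
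\[
m=h_1+\dots+h_\ell .
\]

The class allows point and distributed delays, internal loops, unstable dynamics and derivatives of the measurements. States of ordinary differential equations have $h_i=0$ and cost nothing. The observer of \cite{ORK} consists of four Riemann invariants and finitely many integrators, so its memory is $2(\tau_1+\tau_2)$.

The closed loop has a nonzero solution $(\xi,Y)=e^{st}(\xi_0,Y_0)$ exactly when $s$ is a zero of
\begin{equation}\label{Delta}
\Delta(s)=\det\begin{bmatrix}P&-Q\\K&sS+W\end{bmatrix}.
\end{equation}
A controller is \emph{stabilizing} if every closed-loop solution, including $\xi$, tends to zero. It \emph{stops} the beam if, in every solution, $Y$ and $\xi$ are eventually constant. The first property excludes zeros of $\Delta$ with $\re s\ge0$, and the second excludes all zeros other than $s=0$.

\subsection{Contributions}

Define
\begin{equation}\label{mstar}
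\sigma_k=\sum_{j<k}\tau_j,\qquad m_*=\max_{1\le k\le n}(\tau_k-2\sigma_k).
\end{equation}
Theorem \ref{lower} shows, for every $n$, that no controller \eqref{ctrl} with memory below $m_*$ is stabilizing. Theorem \ref{main} shows that for every beam the value
\[
m_*=\max\{\tau_1,\ \tau_2-2\tau_1\}
\]
is attained, with exponential stability. The main device turns a wave with transit time $\tau$, together with memory $\tau$, into a pure delay of length $3\tau$.

Theorem \ref{stop} gives the least memory for stopping the beam. It exceeds $m_*$ exactly when $2\tau_1<\tau_2<3\tau_1$. Theorem \ref{stack} shows that $m_*$ is the infimum of the stabilizing memories for $n$ waves whenever $\tau_n+3\sigma_k\le2\tau_k$ for some $k$. No arithmetic condition on the wave speeds is needed in any of these results.

\section{A Lower Bound by Counting Zeros}

We use three classical facts. Let $f\ne0$ have hull $[a,b]$, and let $n_f(R)$ count its zeros in $|s|\le R$. Zeros are always counted with multiplicity.
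\begin{itemize}
\item[(T1)] The hull of a product of nonzero factors is the sum of their hulls \cite[Theorem 4.3.3]{Hor}.
\item[(T2)] $n_f(R)=(b-a)R/\pi+o(R)$.
\item[(T3)] The nonzero zeros $s_l$ satisfy $\sum_l|\re s_l|/|s_l|^2<\infty$, and, locally uniformly,
\[
f(s)=c\,s^\nu e^{-(a+b)s/2}\lim_{R\to\infty}\prod_{0<|s_l|\le R}(1-s/s_l).
\]
\end{itemize}
Facts (T2) and (T3) are due to Titchmarsh \cite{Tit} for integrable functions. They hold here because $\omega\mapsto f(i\omega)$ has exponential type and polynomial growth on $\mathbb R$, and so belongs to the Cartwright class \cite[Lectures 16--17]{Lev}.

The next two lemmas are a phase count in the manner of the Hermite--Biehler theorem. Multiplying by a reflected factor to separate even and odd parts is familiar from fixed-order design for polynomials \cite{DHB}.

\begin{lemma}\label{phase}
Let $f$ have hull $[-a,a]$, and let $n_+(R)$ count its zeros with $|s|\le R$ and $\re s>0$. Each of the functions $\re f(i\omega)$ and $\im f(i\omega)$ either vanishes identically or has at least $n_f(R)-2n_+(R)-o(R)$ zeros in $[-R,R]$.
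\end{lemma}

\begin{proof}
Define $n_-$ and $n_0$ in the same way for $\re s<0$ and $\re s=0$. By (T3), away from the zeros on the axis,
\[
\re\frac{f'(i\omega)}{f(i\omega)}=-\sum_{\re s_l\ne0}\frac{\re s_l}{|i\omega-s_l|^2}.
\]
This function extends real-analytically to $\mathbb R$. For a suitable primitive $\varphi$ of it, $r(\omega)=f(i\omega)e^{-i\varphi(\omega)}$ is real on an interval, and hence on $\mathbb R$. Moreover,
\[
\varphi(R)-\varphi(-R)=-\sum_{\re s_l\neq0}\sgn(\re s_l)\,\theta_l,\qquad
\theta_l=\int_{-R}^R\frac{|\re s_l|}{|i\omega-s_l|^2}\,d\omega\in(0,\pi).
\]
For fixed $\eta\in(0,1)$ we have
\[
\pi-\theta_l\le\frac{2|\re s_l|}{\eta R}\quad\text{if }|s_l|\le(1-\eta)R,\qquad
\theta_l\le\frac{8R|\re s_l|}{\eta^2|s_l|^2}\quad\text{if }|s_l|\ge(1+\eta)R .
\]
By (T3) and dominated convergence, $\sum_{|s_l|\le R}|\re s_l|=o(R^2)$, so the first errors sum to $o(R)$. The second errors sum to $o(R)$ because they involve a tail of the series in (T3). By (T2), the remaining zeros number $4a\eta R/\pi+o(R)$. Since $\eta$ is arbitrary,
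\[
\varphi(R)-\varphi(-R)=\pi\bigl(n_-(R)-n_+(R)\bigr)+o(R).
\]
Thus $\cos\varphi$ and $\sin\varphi$ each have at least $n_--n_+-o(R)$ zeros in $[-R,R]$, while $r$ has $n_0$. Multiplicities add in the products $r\cos\varphi$ and $r\sin\varphi$, and $n_0+n_--n_+=n_f-2n_+$.
\end{proof}

\begin{lemma}\label{count}
Let $F\ne0$, $G$ and $\Theta$ be transforms of real compactly supported distributions. Suppose that $\Theta$ is even or odd with hull $[-T,T]$, and that $F(-s)G(s)\in\E[-\kappa,\kappa]$ with $0\le\kappa<T$. Then $F\Theta+G$ has at least $(T-\kappa)R/\pi-o(R)$ zeros with $|s|\le R$ and $\re s\ge0$.
\end{lemma}

\begin{proof}
Let $h$ be the length of the hull of $F$. By (T1) and $\kappa<T$, the function
\[
f(s)=F(-s)\bigl(F(s)\Theta(s)+G(s)\bigr)
\]
has hull $[-T-h,T+h]$. Write $\Theta(-s)=\pm\Theta(s)$ and put $g(s)=f(s)\mp f(-s)$. The terms containing $\Theta$ cancel, so $g\in\E[-\kappa,\kappa]$. Also, $g(i\omega)$ equals $2i\im f(i\omega)$ or $2\re f(i\omega)$.

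If $g\neq0$, then Lemma \ref{phase} and (T2) give
\[
\frac{2(T+h)R}{\pi}-2n_+(R)\le\frac{2\kappa R}{\pi}+o(R).
\]
If $g=0$, the zeros of $f$ are symmetric under $s\mapsto-s$, so at least half of them have $\re s\ge0$. In both cases, $f$ has at least $(T+h-\kappa)R/\pi-o(R)$ zeros in the closed right half-disc. The factor $F(-s)$ accounts for at most $hR/\pi+o(R)$ of them.
\end{proof}

\begin{theorem}\label{lower}
Let $n\ge1$, and let a controller \eqref{ctrl} have memory $m<m_*$. The number $\mathcal N(R)$ of zeros of $\Delta$ with $|s|\le R$ and $\re s\ge0$ satisfies
\[
\liminf_{R\to\infty}\frac{\mathcal N(R)}{R}\ge\frac{m_*-m}{\pi}.
\]
In particular, the controller neither stabilizes nor stops the system.
\end{theorem}

\begin{proof}
Each $S_j$ occurs in just one diagonal entry of \eqref{Delta}. Hence
\begin{equation}\label{expand}
\Delta=\sum_{J\subset\{1,\dots,n\}}d_J\prod_{j\in J}S_j ,
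\end{equation}
where $d_J$ is $s^{|J|}$ times a principal minor of $\left[\begin{smallmatrix}P&-Q\\K&W\end{smallmatrix}\right]$. Each term of a minor uses each column at most once, so $d_J\in\E[0,m]$. Also, $d_{\{1,\dots,n\}}=s^n\det P$.

Choose $k$ attaining the maximum in \eqref{mstar}, and put $\Theta=\prod_{j\ge k}S_j$ and $T=\sum_{j\ge k}\tau_j$. Collect the terms with $J\supset\{k,\dots,n\}$ to write $\Delta=F\Theta+G$. Every term of $G$ omits a factor $S_j$ with $\tau_j\ge\tau_k$. Therefore
\[
F\in\E[-\sigma_k,\ m+\sigma_k],\qquad G\in\E[-\sigma_k-T+\tau_k,\ m+\sigma_k+T-\tau_k].
\]
By causality and (T1), the hull of the term $s^n\det P\prod_{j<k}S_j$ of $F$ starts at $-\sigma_k$. All other terms of $F$ start at least $\tau_1$ later, so $F\ne0$.

Lemma \ref{count} now applies with $\kappa=m+2\sigma_k+T-\tau_k$, and $T-\kappa=m_*-m$.
\end{proof}

The term $2\sigma_k$ is the total round-trip time of the waves faster than wave $k$. The proof treats these waves as additional controller memory. The next section shows that the fast wave of the beam can in fact be used in this way.

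\section{Exponential Stability with the Least Memory}

Let $D_h$ denote the delay by $h\ge0$. A \emph{delay network} is a controller in which each $\xi_i$ is a finite real linear combination of the $y_j$ and of delays of $\xi_1,\dots,\xi_{i-1}$, and each $u_j$ is such a combination of the $y_j$ and delays of all the $\xi_i$. It has the form \eqref{ctrl} with $\det P=1$. From zero initial contents it acts as $u=-C(\partial)y$, where the entries of $C$ are finite combinations of exponentials $e^{-sh}$, $h\ge0$. Put
\[
N=I-Z^2+ZC,\qquad \chi=\det N=z_1\cdots z_n\det(S+C).
\]
The closed-loop state space is
\[
\mathcal X=(H^1(0,L))^n\times(L^2(0,L))^n\times\prod_iL^2(-h_i,0).
\]
Well-posedness is checked in Section \ref{wp}.

A delay network sees only velocities. Constant displacements are removed by a small static position feedback, through the usual low-gain integral control argument \cite{LT}.

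\begin{lemma}\label{stab}
Consider a delay network.
\begin{itemize}
\item[(i)] If $\chi\equiv1$, it stops the system in a time independent of the initial state.
\item[(ii)] If $\inf_{\re s\ge0}|\chi(s)|>0$, then adding $-\delta C(0)Y$ to $u$ makes the closed loop exponentially stable in $\mathcal X$ for all small $\delta>0$. The memory is unchanged.
\end{itemize}
\end{lemma}

\begin{proof}
Take Laplace transforms in \eqref{diff} and multiply by $Z$. For $\delta\ge0$ and large $\re s$,
\begin{equation}\label{lap}
N\hat y+\delta ZC(0)\hat Y=\hat f .
\end{equation}
Here $f$ is a finite combination of shifted pieces of the initial state $X_0$. It is supported in $[0,2\tau_n+m]$, and $\|f\|_{L^2}\le c\|X_0\|$.

(i) For $\delta=0$ we get $\hat y=(\operatorname{adj}N)\hat f$. Thus $y$, and then $\xi$, vanish after a fixed time.

(ii) The functions $N$ and $\chi'$ are bounded on $\re s\ge-1$. Hence $N^{-1}$ is holomorphic and bounded on some half-plane $\re s\ge-\delta_0$ with $\delta_0>0$. Since $N(0)=C(0)$, we can write $N^{-1}ZC(0)=I+s\Gamma(s)$, with $\Gamma$ holomorphic and bounded there. Substituting $\hat y=s\hat Y-Y(0)$ in \eqref{lap} gives
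\[
(s+\delta)\Bigl(I+\frac{\delta s}{s+\delta}\Gamma(s)\Bigr)\hat Y=Y(0)+N^{-1}\hat f .
\]
Take $0<\delta\le\delta_0$ with $\delta\sup\|\Gamma\|\le\frac12$. On $\re s\ge-\delta/2$ we have $|s|\le|s+\delta|$, so the matrix on the left has an inverse of norm at most $2/|s+\delta|$.

It follows that $\hat Y$, and by \eqref{lap} also $\hat y$, belong to the Hardy space $H^2$ of this half-plane, with norms at most $c\|X_0\|$. By the Paley--Wiener theorem,
\[
\int_0^\infty e^{\delta t}\bigl(|Y|^2+|y|^2\bigr)dt\le c\|X_0\|^2 .
\]
In particular $e^{\delta t/2}Y\in H^1(0,\infty)$ is bounded. Together with \eqref{energy} and the form of the network, this bounds $|Y(t)|^2$, $E(t)$ and the squared norms of the stored signals by $ce^{-\delta t}\|X_0\|^2$.
\end{proof}

We now construct the block that uses wave $j$ for storage. Fix $0<\theta\le\tau_j$ and $\lambda>0$. Let $a$ be a signal of the network that is formed without using $y_j$. Define
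\begin{equation}\label{block}
\begin{gathered}
\xi_1=y_j+a,\qquad \xi_2=D_{\theta/2}\xi_1+\lambda a,\qquad \xi_3=D_{\theta/2}\xi_2+\tfrac{\lambda^2}{2}a,\\
u_j=-D_{\tau_j-\theta}\,\xi_3,\qquad b=\lambda D_{\theta/2}\xi_1-D_{\theta/2}\xi_2-\tfrac{\lambda^2}{2}y_j .
\end{gathered}
\end{equation}
Its output is $b$, and its memory is $\theta/2+\theta/2+(\tau_j-\theta)=\tau_j$.

\begin{lemma}\label{triple}
With \eqref{block}, the coefficient of $y_j$ in the $j$th equation of $(S+C)y=0$ is $1/z_j$. Eliminating $y_j$ by this equation replaces $b$ by $Ha$, where
\[
H=z_j^2e^{-s\theta}-e^{-s\theta}+\tfrac{\lambda^4}{4}z_j^2e^{s\theta}.
\]
In particular, $H=z_j^3$ when $\theta=\tau_j$ and $\lambda=\sqrt2$.
\end{lemma}

\begin{proof}
Put $\zeta=e^{-s\theta/2}$ and $p_\pm=\zeta^2\pm\lambda\zeta+\lambda^2/2$, so that $p_+p_-=\zeta^4+\lambda^4/4$. From \eqref{block},
\[
u_j=-z_jy_j-z_j\zeta^{-2}p_+a,\qquad b=-p_-y_j-\zeta^2a .
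\]
Since $S_j+z_j=1/z_j$, the equation $S_jy_j=u_j$ gives $y_j=-z_j^2\zeta^{-2}p_+a$. Hence $b=(z_j^2\zeta^{-2}p_+p_--\zeta^2)a=Ha$.
\end{proof}

\begin{theorem}\label{main}
For the beam \eqref{pde}, with any positive material constants and any $L>0$, the least memory of a stabilizing controller \eqref{ctrl} is
\[
m_*=\max\{\tau_1,\ \tau_2-2\tau_1\}.
\]
It is attained by a controller whose closed loop is exponentially stable in $\mathcal X$.
\end{theorem}

\begin{proof}
By Theorem \ref{lower} and Lemma \ref{stab}, it suffices to find a delay network of memory $m_*$ with $\inf_{\re s\ge0}|\chi|>0$.

\emph{Case 1: $\tau_2\le2\tau_1$.} Store only $y_1$, and set
\begin{equation}\label{simple}
u_1=y_2-D_{\tau_1}y_1,\qquad u_2=-D_{\tau_2-\tau_1}y_1 .
\end{equation}
The memory is $\max\{\tau_1,\tau_2-\tau_1\}=\tau_1$, and
\[
\chi=z_1z_2\det\begin{bmatrix}1/z_1&-1\\z_2/z_1&S_2\end{bmatrix}=1 .
\]

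\emph{Case 2: $\tau_2\ge3\tau_1$.} Use \eqref{block} with $j=1$, $\theta=\tau_1$ and $\lambda=\sqrt2$. Set $a=D_{\tau_2-3\tau_1}y_2$ and $u_2=-b$. The memory is $\tau_1+(\tau_2-3\tau_1)=m_*$. By Lemma \ref{triple}, elimination of $y_1$ gives $b=z_2y_2$, so $\chi=z_2(S_2+z_2)=1$.

\emph{Case 3: $2\tau_1<\tau_2<3\tau_1$.} Use \eqref{block} with $j=1$, $\theta=\tau_2-2\tau_1$ and $\lambda=1$. Set $a=y_2$ and $u_2=-b/2$. The memory is $\tau_1$, and $H=z_2-z_2/z_1^2+z_1^4/(4z_2)$. With $V=z_1^2$ and $X=z_2^2/z_1^2$,
\begin{equation}\label{bidisc}
\chi=z_2\Bigl(S_2+\frac H2\Bigr)=1+\frac{V^2}{8}-X\,\frac{1+V}{2}.
\end{equation}
For $V=e^{i\phi}$,
\[
\Bigl|1+\frac{V^2}{8}\Bigr|^2-\Bigl|\frac{1+V}{2}\Bigr|^2=\frac12\Bigl(\cos\phi-\frac12\Bigr)^2+\frac9{64}>0 .
\]
By the maximum principle, $(1+V)/(2+V^2/4)$ has modulus less than one on $|V|\le1$. So the polynomial in \eqref{bidisc} has no zero on the compact set $|V|,|X|\le1$. This set contains $(V(s),X(s))$ whenever $\re s\ge0$.
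\end{proof}

The coupling of the waves inside the controller is essential. By Theorem \ref{lower} with $n=1$, separate controllers for the two waves need total memory at least $\tau_1+\tau_2$, whereas $m_*<\tau_2$.

The networks in Cases 1 and 2 also stop the beam. In Case 3, no controller of the same memory can do so.

\begin{theorem}\label{stop}
The least memory of a controller \eqref{ctrl} that stops the beam is $\tau_2-\tau_1$ if $2\tau_1<\tau_2<3\tau_1$, and $m_*$ otherwise.
\end{theorem}

\begin{proof}
Outside this range, use Cases 1 and 2, Lemma \ref{stab}(i) and Theorem \ref{lower}. Inside it, the network \eqref{simple} still has $\chi=1$, and its memory is $\tau_2-\tau_1$.

Suppose that $2\tau_1<\tau_2<3\tau_1$ and that a controller of memory $m<\tau_2-\tau_1$ stops the beam. By \eqref{expand},
\[
\Delta=FS_2+G,\qquad F=d_{\{1,2\}}S_1+d_{\{2\}},\qquad G=d_{\{1\}}S_1+d_\emptyset .
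\]
By causality, the hull of $\Delta$ starts at $-\tau_1-\tau_2$. Since $\Delta$ has no zero other than $0$, (T2) and (T3) give $\Delta=cs^\nu/(z_1z_2)$ with $c\ne0$. Therefore
\[
(F-cs^\nu/z_1)S_2=cs^\nu z_2/z_1-G .
\]
The right side belongs to $\E[-\tau_1,\tau_2]$, and this interval is shorter than the hull of $S_2$. By (T1), both sides vanish. Thus
\[
d_{\{1\}}S_1=cs^\nu z_2/z_1-d_\emptyset .
\]
Now the right side belongs to $\E[0,\tau_2-\tau_1]$, and this interval is shorter than the hull of $S_1$. Both sides vanish again. Hence the hull of $d_\emptyset$ is the point $\tau_2-\tau_1$, which contradicts $d_\emptyset\in\E[0,m]$.
\end{proof}

The stopping threshold is therefore discontinuous in the material constants. It tends to $2\tau_1$ as $\tau_2$ increases to $3\tau_1$, and equals $\tau_1$ at $\tau_2=3\tau_1$.

\section{Well-posedness}\label{wp}

\begin{lemma}
For every delay network, with or without static position feedback, the closed loop defines a $C_0$-semigroup on $\mathcal X$. The signals $y,Y,\xi,u$ have Laplace transforms for large $\re s$.
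\end{lemma}

\begin{proof}
The initial state determines $y$, and hence $Y$, on $(0,\tau_1)$. The network then determines $\xi_1,\dots,\xi_\ell$ and $u$ on this interval, in that order. Equation \eqref{diff} extends each $y_j$ to $(\tau_j,\tau_j+\tau_1)$.

Each step is a bounded linear operation in $L^2$. Repeating these steps gives a unique solution with at most exponential growth. Uniqueness gives the semigroup law, and continuity of translations in $L^2$ gives strong continuity.
\end{proof}

\section{Reduced Controllers for Multi-layer Models}

Now let $n$ be arbitrary, and assume that for some $k$
\begin{equation}\label{scale}
\tau_n+3\sigma_k\le2\tau_k .
\end{equation}
This holds if the transit times $\tau_k,\dots,\tau_n$ of the slow waves differ by a factor less than two and the other waves are sufficiently fast. It implies $3\sigma_k\le\tau_k$.

\emph{The waves $1,\dots,k$.} Store $y_k$ for a time $\tau_k-3\sigma_k$, and put $a_1=D_{\tau_k-3\sigma_k}y_k$. For each $j<k$, use \eqref{block} with $\theta=\tau_j$, $\lambda=\sqrt2$, input $a_j$ and output $a_{j+1}$. Set
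\begin{equation}\label{uk}
u_k=-a_k+\sum_{j>k}y_j .
\end{equation}
The memory used so far is $\tau_k-2\sigma_k$.

\emph{The remaining waves.} For $i>k$ and a small $\varepsilon>0$, set
\begin{equation}\label{ui}
u_i=-\varepsilon\Bigl(D_{\tau_i-\tau_k}y_k+\sum_{j>k}\Omega_{ij}(\partial)y_j\Bigr).
\end{equation}
By \eqref{scale}, the first term is read from the stored history of $y_k$. All these waves share that one signal. The terms $\Omega_{ij}$ separate them at frequencies where several are resonant.

To define $\Omega$, call $i,j>k$ equivalent if $\tau_i/\tau_j$ is a quotient of odd integers. Order the equivalence classes so that the class of $i$ precedes that of $j$ whenever $\tau_i/\tau_j$ is an even integer divided by an odd one. This is possible: sort each family of commensurable times by decreasing $2$-adic valuation, and list the families in any order. Write $i\prec j$ if the class of $i$ precedes that of $j$.

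Fix $\eta>0$. If $i\prec j$, there are integers $l,l'$, depending on $i,j$, with
\[
h_{ij}:=(1+2l)\tau_i+2l'\tau_j\in[0,\eta].
\]
Indeed, an irrational ratio makes these numbers dense in $\mathbb R$, and an even-over-odd ratio allows $h_{ij}=0$. Define
\[
\Omega_{ij}=\begin{cases}
-e^{-sh_{ij}}&\text{if }i\prec j,\\
\sgn(i-j)&\text{if $i$ and $j$ are equivalent},\\
0&\text{if }j\prec i,
\end{cases}
\]
with $\sgn0=0$. Storing each $y_j$ for a time $\eta$ realizes these terms. The total memory is at most $\tau_k-2\sigma_k+n\eta$.

\begin{lemma}\label{lowgain}
For all small $\varepsilon>0$, this delay network satisfies $\inf_{\re s\ge0}|\chi|>0$. If $k=n$, then $\chi\equiv1$.
\end{lemma}

\begin{proof}
Eliminate $y_1,\dots,y_{k-1}$ from $(S+C)y=0$, in this order. By Lemma \ref{triple}, the pivots are $1/z_j$, and $a_k$ becomes $z_ky_k$. By \eqref{uk}, the next pivot is $1/z_k$, and $y_k=z_k\sum_{j>k}y_j$. This proves the claim for $k=n$. Otherwise, \eqref{ui} gives
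\[
\chi=\det\bigl(\diag(1-z_i^2)+\varepsilon B\bigr),\qquad B_{ij}=z_i(z_i+\Omega_{ij}),\qquad i,j>k .
\]
The matrix $B$ is bounded on $\re s\ge0$.

Suppose the claim fails along a sequence $\varepsilon\to0$. For each such $\varepsilon$, there are a point $s$ with $\re s\ge0$ and a unit vector $x$ such that
\begin{equation}\label{approx}
\bigl|(1-z_i^2)x_i+\varepsilon(Bx)_i\bigr|\le\varepsilon^2,\qquad i>k .
\end{equation}
Pass to a subsequence on which $z_i\to e_i$, $B\to B^*$ and $x\to x^*$. Let $J=\{i:x_i^*\ne0\}$, which is nonempty.

For $i\in J$, \eqref{approx} shows that $(1-z_i^2)/\varepsilon$ has a finite limit $g_i$. Thus $e_i=\pm1$, and $\re g_i\ge0$ because $|z_i|\le1$. In the limit, $(x_i^*)_{i\in J}$ is a null vector of
\begin{equation}\label{limit}
\diag(g_i)_{i\in J}+(B^*_{ij})_{i,j\in J}.
\end{equation}

Let $i,j\in J$. If $i\prec j$, then $B_{ij}=z_i^2(1-z_i^{2l}z_j^{2l'})\to0$. So \eqref{limit} is block triangular with respect to the classes.

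If $i$ and $j$ are equivalent, an odd power of $z_i$ equals an odd power of $z_j$. Hence $e_i=e_j$ and $B_{ij}^*=1+e_i\sgn(i-j)$. Each diagonal block of $(B^*_{ij})_{i,j\in J}$ is therefore upper or lower triangular, with ones on its diagonal.

The determinant of \eqref{limit} is thus $\prod_{i\in J}(1+g_i)\ne0$, a contradiction.
\end{proof}

\begin{theorem}\label{stack}
Assume \eqref{scale}. Then $m_*=\tau_k-2\sigma_k$. No controller \eqref{ctrl} of memory below $m_*$ is stabilizing, and for every $m>m_*$ there is an exponentially stabilizing controller of memory at most $m$. If $k=n$, the value $m_*$ is attained.
\end{theorem}

\begin{proof}
Lemmas \ref{lowgain} and \ref{stab} give exponential stability with memory at most $\tau_k-2\sigma_k+n\eta$ for every $\eta>0$. If $k=n$, the memory is exactly $\tau_k-2\sigma_k$. Theorem \ref{lower} gives the impossibility statement, and hence $m_*\le\tau_k-2\sigma_k$. The reverse inequality holds by \eqref{mstar}.
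\end{proof}

Condition \eqref{scale} is not necessary for sharpness. Let $\tau_j=2^{j-1}\tau_1$, and set $u_j=y_{j+1}-D_{\tau_1}y_1$ with $y_{n+1}=0$. Successive elimination has pivots $1/z_j$, since it gives $y_j=z_jy_{j+1}$ and $z_1y_1=z_{j+1}y_{j+1}$ for $j<n$. Hence $\chi\equiv1$, and memory $m_*=\tau_1$ suffices. A full observer for this system has memory $2(2^n-1)\tau_1$.

\section{Conclusion \& Future Work}

The least memory of a causal linear time-invariant non-collocated controller for the beam is $\max\{\tau_1,\tau_2-2\tau_1\}$. Its ratio to the memory of the observer in \cite{ORK} lies in $[\frac18,\frac12)$. The ratio equals $\frac18$ at $\tau_2=3\tau_1$ and tends to $\frac12$ as $\mu\to0$. For the parameters simulated in \cite{ORK}, $\tau_1\approx0.183$ and $\tau_2\approx1.000$. The memory can then be reduced from about $2.37$ to about $0.635$, and no further, however many ordinary differential equations are added.

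Two questions remain. For $n\ge3$, we do not know whether \eqref{mstar} is sharp for all transit times. Also, the controllers constructed here use the exact transit times, and no robustness to errors in them is claimed. A small diffusion restores such robustness for one wave \cite{BCH}, and it would be useful to know whether it does so for these controllers.

\end{document}
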